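# A Barrier-Free Newton Method for the Minimum Norm Solution of Linear Programs in $O(\sqrt m\,L\log n)$ Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum norm solution of a solvable linear program with $m$ equations and $n$ nonnegative variables can be found by minimizing a convex piecewise quadratic function of $m$ variables. We modify the generalized Newton method for this function by averaging its derivatives over a Gaussian distribution whose covariance is a multiple of the inverse Newton matrix. The method uses no barrier, no line search and no inner iterations. Given a bound on the distance from the starting point to a minimizer, its error bound is halved every $O(\sqrt m\log n)$ iterations. Each iteration costs $O(nm^2)$ real operations, including evaluations of the normal distribution function. For integer data of size at most $U$, the exact minimum norm solution is obtained after $O(\sqrt m\,L\log n)$ iterations, where $L=m\log(2nU)$. Neither nondegeneracy nor strict feasibility is required.

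**Key Words.** Linear programs, minimum norm solution, Newton method, Gaussian smoothing, polynomial iteration complexity, finite termination.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$ be given, and consider the linear program

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0. \tag{1}$$

We suppose that (1) is solvable, that $n\ge2$, and that $A$ has rank $m$ and no zero column. We look for the solution $x^*$ of (1) that has the smallest Euclidean norm.

Building on Mangasarian and Meyer [13] and on Smith and Wolkowicz [18], Kanzow, Qi and Qi [7] reduced this problem to the unconstrained minimization of

$$f(\lambda):=\tfrac12\big\|[A^T\lambda-rc]_+\big\|^2-b^T\lambda,\qquad\lambda\in\mathbb R^m, \tag{2}$$

where $r$ is sufficiently large. They applied a generalized Newton method to $f$ and proved global convergence and, under a rank assumption, finite termination. Related methods are given in [11, 12]. The attraction of (2) is that it has only $m$ variables, and $m$ may be far smaller than $n$. However, the analysis in [7] gives no bound on the number of iterations, and it leaves open how to choose $r$.

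We show that a Newton-type method for (2) can be polynomial, with an iteration count governed by $m$ rather than $n$. The generalized Hessian of $f$ is $ADA^T$, where the diagonal matrix $D$ records which components of $A^T\lambda-rc$ are positive. We replace each of these indicators by the probability that the component is positive under a Gaussian perturbation of $\lambda$. The covariance of the perturbation is a slowly decreasing multiple of the inverse Newton matrix. Our results are as follows.

(a) Suppose that a minimizer of $f$ lies within a known distance $\rho$ of the starting point. Then $f(\lambda^k)-\min f\le\varepsilon\|A\|^2\rho^2$ after $O(\sqrt m\,\log n\,\log(n/\varepsilon))$ iterations (Theorem 3.6).

(b) For integer data of absolute value at most $U$, explicit values of $r$ and $\rho$ yield $x^*$ exactly after $O(\sqrt m\,L\log n)$ iterations and one least squares problem, where $L:=m\log(2nU)$ (Theorem 3.9).

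(c) A simplified iteration applies to every finite sum of convex functions of linear forms with Lipschitz derivatives. Given $\rho$ and exact averages, it reaches the corresponding accuracy in $O(\sqrt m\log^2(2m/\varepsilon))$ steps, whatever the number of terms (Theorem 3.7).

Let us compare these bounds with earlier ones. Classical interior-point methods need $O(\sqrt n)$ iterations per digit of accuracy for linear programs [17] and for convex quadratic programs [14], hence also for the minimum norm problem. The universal barrier [15] replaces $n$ by $m$, but its evaluation requires high-dimensional integration. Lee and Sidford [10] gave the first efficient method for linear programs with $\sqrt m\,(\log n)^{O(1)}$ iterations per digit. Their Lewis weight barrier has parameter $O(m\log^5n)$, which corresponds to $O(\sqrt m\log^{5/2}n)$ iterations per digit. Our bound has a single factor $\log n$ and covers the quadratic minimum norm problem. For that problem we know of no earlier bound of this order with comparably cheap iterations.

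Smoothing the plus function by a density goes back to Chen and Mangasarian [2]. A polynomial bound for a smoothing Newton method was obtained recently by Dai, Diao, Liu and Zhang [4]; like the classical interior-point bounds, it grows as a power of $n$. Operation counts that do not depend on the size of $b$ and $c$, as in [3], address a different question and are not pursued here.

The averaging itself is known from statistics. Our centering equations are those of the variational Gaussian approximation [16]. Apart from the step sizes and a truncation of the weights, our update is the natural gradient iteration for that approximation [9], a version of which was proposed for optimization in [8]. Our contribution is the complexity analysis and the truncation that leads to the factor $\log n$.

Section 2 studies Gaussian averages of convex functions. Section 3 presents the method and proves (a)–(c). Section 4 contains some closing remarks.

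Our notation is as follows. The columns of $A$ are $a_1,\dots,a_n$, and $[\cdot]_+$ is the componentwise positive part. We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\langle X,Y\rangle:=\operatorname{tr}(X^TY)$, and $\|X\|_F^2:=\langle X,X\rangle$. The symbol $\preceq$ denotes the semidefinite order. The vector $\xi\in\mathbb R^m$ is standard normal, and $\Phi$ is the standard normal distribution function.

## 2 Averaged Minimization Reformulation

We start from the following result, see [18] and [7, Theorem 2.1 and Lemma 2.2].

**Theorem 2.1** *The function $f$ is convex, with gradient $\nabla f(\lambda)=A[A^T\lambda-rc]_+-b$. There is a number $\bar r>0$ such that, for every $r\ge\bar r$, the function $f$ has a minimizer $\lambda^*$, and $x^*=[A^T\lambda^*-rc]_+$.*

The value of $f$ controls the primal error.

**Lemma 2.2** *If $\lambda^*$ minimizes $f$, then, for all $\lambda$,*

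$$\tfrac12\big\|[A^T\lambda-rc]_+-[A^T\lambda^*-rc]_+\big\|^2\le f(\lambda)-f(\lambda^*).$$

**Proof.** Put $u:=A^T\lambda-rc$ and $x:=[A^T\lambda^*-rc]_+$. Since $Ax=b$, we have $f(\lambda)-f(\lambda^*)=\frac12\|[u]_+\|^2+\frac12\|x\|^2-x^Tu$. Now use $x^Tu\le x^T[u]_+$. $\square$

Let $\varphi:\mathbb R^m\to\mathbb R$ have a Lipschitz gradient, so that $\nabla^2\varphi$ exists almost everywhere. For $\lambda\in\mathbb R^m$ and a positive definite matrix $P$, the *averaged derivatives* of $\varphi$ at $(\lambda,P)$ are

$$g:=\mathbb E\,\nabla\varphi(\lambda+P^{-1/2}\xi),\qquad K:=\mathbb E\,\nabla^2\varphi(\lambda+P^{-1/2}\xi).$$

For every vector $h$ and every nonsingular matrix $S$, Gaussian integration by parts gives

$$\mathbb E\big[\nabla\varphi(h+S\xi)\,\xi^T\big]=\mathbb E\big[\nabla^2\varphi(h+S\xi)\big]\,S. \tag{3}$$

Instead of $\nabla\varphi(\lambda)=0$, we will approximately solve the system $g=0$, $K=P$. Given a number $\Lambda\ge1$, we measure its residual by $\delta\ge0$, where

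$$\delta^2:=g^TP^{-1}g+\frac1{2\Lambda}\big\|P^{-1/2}KP^{-1/2}-I\big\|_F^2 .$$

Throughout the paper, $\theta>0$ is a sufficiently small absolute constant. The letter $C$ denotes positive absolute constants that do not depend on $\theta$ and may change from line to line. Only finitely many upper bounds will be imposed on $\theta$.

We call $(\varphi,\lambda,P)$ *centered* if the following two conditions hold.

**(C1)** The function $\varphi$ is a finite sum of convex functions $\psi_i$ with Lipschitz gradients. There are matrices $M_i$ of rank at most $\Lambda$ such that $0\preceq\nabla^2\psi_i\preceq M_i$ almost everywhere and $\sum_iM_i\preceq e^\Lambda P$.

**(C2)** $\delta\le\theta/\sqrt\Lambda$.

Both conditions are invariant under affine changes of variables, so we may normalize to $\lambda=0$, $P=I$. Note that (C1) allows the Hessian to exceed $P$ by a factor exponential in $\Lambda$. The next result shows that its averages are nevertheless stable.

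**Lemma 2.3** *Let $(\varphi,0,I)$ be centered. Let $\|h\|\le3\theta/\sqrt\Lambda$, let $B$ be symmetric with $\|B\|_F\le\theta/\Lambda$, and put $y:=h+(I+B)\xi$. Then*

*(a) $\frac45I\preceq\mathbb E\,\nabla^2\varphi(y)\preceq\frac54I$;*

*(b) $\mathbb E\big[(X\xi)^T\nabla^2\varphi(y)(X\xi)\big]\le128\,\Lambda\|X\|_F^2$ for all $X\in\mathbb R^{m\times m}$.*

**Proof.** Let $Z$ be the squared norm of a standard normal vector of dimension at most $\Lambda$. Then $\mathbb Ee^{Z/4}\le e^\Lambda$. Since $1+Z\le8e^{Z/8}$, it follows that

$$\mathbb E\big[(1+Z)\mathbf 1_{\{Z>100\Lambda\}}\big]\le8e^{-11.5\Lambda}\le10^{-3}e^{-\Lambda}. \tag{4}$$

Fix $i$, let $V$ be the range of $M_i$, and let $\Pi$ be the orthogonal projection onto $V$. By (C1), $\nabla\psi_i$ is constant in the directions of $V^\perp$. Hence $\nabla^2\psi_i(y)$ depends only on $\Pi y$.

(a) The vector $\Pi y$ is distributed as $\Pi h+S\zeta$. Here $\zeta$ is standard normal on $V$, and $S$ is a symmetric map on $V$ with eigenvalues in $[1-\|B\|,1+\|B\|]$. The logarithm of the ratio of the densities of $\Pi y$ and $\Pi\xi$ at $w\in V$ is

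$$\tfrac12\|w\|^2-\tfrac12\|S^{-1}(w-\Pi h)\|^2-\log\det S .$$

For $\|w\|\le11\sqrt\Lambda$ we have $\|S^{-1}(w-\Pi h)-w\|\le C\theta/\sqrt\Lambda$. Also $|\log\det S|\le C\theta$. On this ball, the logarithm is therefore at most $C\theta$ in absolute value, and the ratio lies in $[0.9,1.1]$. By (4), the complement of the ball has probability at most $10^{-3}e^{-\Lambda}$ under both distributions. Consequently,

$$0.9\,\mathbb E\nabla^2\psi_i(\xi)-10^{-3}e^{-\Lambda}M_i\ \preceq\ \mathbb E\nabla^2\psi_i(y)\ \preceq\ 1.1\,\mathbb E\nabla^2\psi_i(\xi)+10^{-3}e^{-\Lambda}M_i .$$

Condition (C2) gives $0.9I\preceq K\preceq1.1I$. Summing over $i$ proves (a).

(b) Let $\Pi'$ be the orthogonal projection onto $(I+B)V$, and put $Z:=\|\Pi'\xi\|^2$. The matrix $\nabla^2\psi_i(y)$ is a function of $\Pi'\xi$, and

$$\mathbb E[\xi\xi^T\mid\Pi'\xi]=\Pi'\xi\xi^T\Pi'+I-\Pi'\preceq(1+Z)I .$$

Conditioning on $\Pi'\xi$ and applying (4), we get

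$$\mathbb E\big[(X\xi)^T\nabla^2\psi_i(y)(X\xi)\big]\le101\Lambda\operatorname{tr}\big(X^T\,\mathbb E\nabla^2\psi_i(y)\,X\big)+10^{-3}e^{-\Lambda}\operatorname{tr}(X^TM_iX).$$

Now sum over $i$ and use (a) and (C1). $\square$

A centered point minimizes $\varphi$ itself up to an additive term of order $m$. This is a Gaussian counterpart of a bound for Gibbs distributions due to Kalai and Vempala [6].

**Theorem 2.4** *If $(\varphi,\lambda,P)$ is centered, then $\varphi(\lambda)\le\varphi(w)+3m$ for all $w\in\mathbb R^m$.*

**Proof.** Let $\lambda=0$, $P=I$, and put $\bar\varphi(h):=\mathbb E\varphi(h+\xi)$. By Lemma 2.3 (a), we have

$$\bar\varphi(h)\ge\bar\varphi(0)-\|g\|\|h\|+\tfrac25\|h\|^2>\bar\varphi(0)\qquad\text{if }\|h\|=3\theta/\sqrt\Lambda .$$

Hence the convex function $\bar\varphi$ has a global minimizer $\hat h$ with $\|\hat h\|<3\theta/\sqrt\Lambda$. Moreover, $\bar\varphi(0)-\bar\varphi(\hat h)\le\|g\|\|\hat h\|\le1$.

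Put $y:=\hat h+\xi$, so that $\mathbb E\nabla\varphi(y)=0$. Convexity, (3) and Lemma 2.3 (a) give

$$\varphi(w)\ge\mathbb E\big[\varphi(y)+\nabla\varphi(y)^T(w-y)\big]=\bar\varphi(\hat h)-\operatorname{tr}\mathbb E\nabla^2\varphi(y)\ge\bar\varphi(\hat h)-\tfrac54m .$$

Since $\varphi(0)\le\bar\varphi(0)$ by Jensen's inequality, the claim follows. $\square$

## 3 Newton-type Method

Fix $r>0$, a starting point $\lambda^0\in\mathbb R^m$ and a radius $\rho>0$. We assume that

$$f\text{ has a minimizer }\lambda^*\text{ with }\|\lambda^*-\lambda^0\|\le\rho . \tag{5}$$

A crude radius suffices, since only its logarithm enters the iteration count.

**Algorithm 3.1** *(Averaged Newton method)*

*(S.0) Set $k:=0$ and*

$$\Lambda:=\log\frac{2n}\theta,\qquad\eta:=\frac{\theta^3}{\Lambda\sqrt m},\qquad\mu_0:=\frac{\|A\|^2\rho^2}\eta,\qquad H_0:=\frac{\mu_0}{\rho^2}I .$$

*(S.1) For $i=1,\dots,n$, compute*

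$$u_i:=a_i^T\lambda^k-rc_i,\qquad\sigma_i:=\sqrt{\mu_k\,a_i^TH_k^{-1}a_i},\qquad\omega_i:=\min\Big\{1,\frac{\mu_k}{\theta\sigma_i^2}\Big\},$$

$$d_i:=\omega_i\,\Phi(u_i/\sigma_i),\qquad x_i:=\omega_i\big(u_i\Phi(u_i/\sigma_i)+\sigma_i\Phi'(u_i/\sigma_i)\big).$$

*(S.2) Solve the linear system*

$$H_k\Delta\lambda^k=-\Big(Ax-b+\frac{\mu_k}{\rho^2}(\lambda^k-\lambda^0)\Big).$$

*(S.3) Set $\lambda^{k+1}:=\lambda^k+\theta\Delta\lambda^k$, $\ \mu_{k+1}:=\mu_k/(1+\eta)$ and, with $D:=\operatorname{diag}(d_1,\dots,d_n)$,*

$$H_{k+1}:=\frac1{1+\eta}\Big[\Big(1-\frac\theta\Lambda\Big)H_k+\frac\theta\Lambda\Big(ADA^T+\frac{\mu_k}{\rho^2}I\Big)\Big].$$

*(S.4) Increase $k$ by one and return to (S.1).*

The algorithm is deterministic. Stopping rules follow from Theorems 3.6 and 3.9. An iteration requires one factorization of $H_k$ and one pass over the columns of $A$. This takes $O(nm^2)$ operations, including $O(n)$ square roots and evaluations of $\Phi$ and $\Phi'$, and $O(m^2)$ working storage.

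For $\omega_i=1$ and $\sigma_i\downarrow0$, we recover the gradient $Ax-b$ and the generalized Hessian $ADA^T$ of [7]. We will see that $\omega_i<1$ occurs only for indices with $u_i<0$.

To connect the algorithm with Section 2, put $P_k:=H_k/\mu_k$ and $q(y):=\|y-\lambda^0\|^2/(2\rho^2)$. With the weights of iteration $k$, define

$$\varphi_k(y):=\sum_{i=1}^n\frac{\kappa_i}2[a_i^Ty-rc_i]_+^2-\frac{b^Ty}{\mu_k}+q(y),\qquad\kappa_i:=\frac{\omega_i}{\mu_k}=\min\Big\{\frac1{\mu_k},\frac1{\theta\sigma_i^2}\Big\}. \tag{6}$$

For $y=\lambda^k+P_k^{-1/2}\xi$, the variable $a_i^Ty-rc_i$ is normal with mean $u_i$ and variance $\sigma_i^2$. Thus $x_i/\omega_i$ is the mean of its positive part, and $d_i/\omega_i$ is the probability that it is positive. If $g_k,K_k$ are the averaged derivatives of $\varphi_k$ at $(\lambda^k,P_k)$, then Steps (S.2) and (S.3) read

$$\lambda^{k+1}=\lambda^k-\theta P_k^{-1}g_k,\qquad P_{k+1}=P_k+\frac\theta\Lambda(K_k-P_k),\qquad\mu_{k+1}=\frac{\mu_k}{1+\eta}. \tag{7}$$

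We say that iterate $k$ is centered if $(\varphi_k,\lambda^k,P_k)$ is centered.

**Lemma 3.2** *Every iterate satisfies $P_k\succeq\rho^{-2}I$ and (C1). Iterate $0$ is centered. If iterate $k$ is centered, then*

$$\frac{f(\lambda^k)-f(\lambda^*)}{\mu_k}+q(\lambda^k)\le4m. \tag{8}$$

**Proof.** We have $P_0=\rho^{-2}I$ and $K_k\succeq\rho^{-2}I$, so $P_k\succeq\rho^{-2}I$ by induction. The Hessian of the $i$th term of the sum in (6) is bounded by the rank one matrix $\kappa_ia_ia_i^T$, and

$$\kappa_ia_ia_i^T\preceq\kappa_i\sigma_i^2P_k\preceq P_k/\theta .$$

The function $q$ is a sum of $m$ terms whose Hessians have rank one and add up to $\rho^{-2}I\preceq P_k$. Since $n/\theta+1\le e^\Lambda$, condition (C1) holds.

For $k=0$ we have $\sigma_i=\rho\|a_i\|$. Hence all $\omega_i$ equal one, and $\varphi_0=f/\mu_0+q$. The gradient of $f$ vanishes at $\lambda^*$ and has Lipschitz constant $\|A\|^2$. Therefore

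$$\rho\|g_0\|\le\eta(1+\sqrt m),\qquad\|\rho^2K_0-I\|_F\le\eta\sqrt m .$$

This gives $\delta\le3\eta\sqrt m=3\theta^3/\Lambda$, so (C2) holds.

Now let iterate $k$ be centered, and suppose that $\omega_i<1$. Then $\kappa_i\sigma_i^2=1/\theta$. From $\kappa_i\Phi(u_i/\sigma_i)a_ia_i^T\preceq K_k\preceq1.1P_k$ we get $\Phi(u_i/\sigma_i)\le1.1\theta<\frac12$, that is, $u_i<0$. It follows that

$$\varphi_k(\lambda^k)=f(\lambda^k)/\mu_k+q(\lambda^k).$$

On the other hand, $\omega_i\le1$ and (5) give $\varphi_k(\lambda^*)\le f(\lambda^*)/\mu_k+\frac12$. Theorem 2.4 now yields (8). $\square$

It remains to show that centering is preserved. In the next three lemmas we fix a centered iterate $k$, drop the index $k$, and mark the quantities of iterate $k+1$ by a plus sign. Since (7) and the numbers $\sigma_i,\kappa_i$ are invariant under affine changes of variables, we assume that $\lambda=0$ and $P=I$. We keep the symbols $a_i$ and $q$ for the transformed objects. Put

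$$R:=K-I,\qquad h:=-\theta g,\qquad B_0:=-\frac\theta{2\Lambda}R,\qquad B:=(I-2B_0)^{-1/2}-I .$$

Then $\lambda^+=h$ and $P^+=I-2B_0=(I+B)^{-2}$, and

$$\theta^2\delta^2=\|h\|^2+2\Lambda\|B_0\|_F^2 . \tag{9}$$

We have $|(1-2t)^{-1/2}-1-t|\le2t^2$ for small $|t|$. Together with (9) and (C2), this gives

$$\|h\|\le\frac{\theta^2}{\sqrt\Lambda},\qquad\|B\|_F\le\frac{\theta^2}\Lambda,\qquad\|B-B_0\|_F\le\frac{C\theta^2}\Lambda\|B\|_F . \tag{10}$$

The displacement $v:=h+B\xi$ carries the old Gaussian vector $\xi$ to the new one, $\xi+v$. Define

$$Q_0:=\mathbb E\big[v^T\big(\nabla\varphi(\xi+v)-\nabla\varphi(\xi)\big)\big],\qquad Q:=Q_0+\|B\|_F^2 .$$

Every convex summand of $\varphi$ makes a nonnegative contribution to $Q_0$. This reflects the joint convexity of a Gaussian average in its mean and covariance factor, cf. [1]. We will measure both the progress of an iteration and its errors by $Q$.

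We first move the Gaussian while keeping the function fixed. Let $\tilde g,\tilde K$ be the averaged derivatives of $\varphi$ at $(\lambda^+,P^+)$. By Lemma 2.3 (a), $\tilde K\preceq\frac54I$.

**Lemma 3.3** *The following estimates hold:*

*(a) $\theta^2\delta^2\le C\Lambda Q$ and $Q\le C\theta^2\delta^2$;*

*(b) $\|\tilde g-g\|^2\le CQ$ and $\|\tilde K-K\|_F^2\le C\Lambda Q$;*

*(c) $h^T(\tilde g-g)+\langle B,\tilde K-K\rangle\ge Q_0-\frac54\|B\|_F^2$.*

**Proof.** Let $W:=\int_0^1\nabla^2\varphi(\xi+tv)\,dt$. By Fubini's theorem, this positive semidefinite random matrix is almost surely well defined and satisfies $\nabla\varphi(\xi+v)-\nabla\varphi(\xi)=Wv$. In particular, $Q_0=\mathbb E[v^TWv]$. Applying Lemma 2.3 to $(th,tB)$ and integrating over $t$, we obtain

$$\tfrac45I\preceq\mathbb EW\preceq\tfrac54I,\qquad\mathbb E\big[(X\xi)^TW(X\xi)\big]\le128\Lambda\|X\|_F^2 . \tag{11}$$

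Since $h=v-B\xi$, this implies

$$\tfrac45\|h\|^2\le2Q_0+256\Lambda\|B\|_F^2,\qquad Q_0\le\tfrac52\|h\|^2+256\Lambda\|B\|_F^2 .$$

Statement (a) now follows from (9) and (10).

By (3), we have

$$\tilde g-g=\mathbb E[Wv],\qquad Y:=\tilde K(I+B)-K=\mathbb E[Wv\xi^T].$$

For any vector $w$ and any matrix $X$, the Cauchy–Schwarz inequality and (11) give

$$\big(w^T(\tilde g-g)\big)^2\le\tfrac54\|w\|^2Q_0,\qquad\langle X,Y\rangle^2=\big(\mathbb E[(X\xi)^TWv]\big)^2\le128\Lambda\|X\|_F^2\,Q_0 .$$

Since $\tilde K-K=Y-\tilde KB$, we get (b). Finally, $h^T(\tilde g-g)+\langle B,Y\rangle=Q_0$ and $\langle B,\tilde KB\rangle\le\frac54\|B\|_F^2$. This proves (c). $\square$

Next we change the function. Let $g',K'$ be the averaged derivatives of $\varphi^+-\varphi$ at $(\lambda^+,P^+)$, so that $g^+=\tilde g+g'$ and $K^+=\tilde K+K'$.

**Lemma 3.4** *The following estimates hold:*

*(a) $\|g'\|^2+\|K'\|_F^2\le C(Q+\eta^2m)$;*

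*(b) $h^Tg'+\langle B,K'\rangle\ge-\frac12Q-C\eta^2m$.*

**Proof.** Define $\epsilon_i$ by $\kappa_i^+=(1+\eta+\epsilon_i)\kappa_i$, and let $\psi_i$ be the $i$th term of the sum in (6). Then

$$\varphi^+-\varphi=\eta(\varphi-q)+\sum_{i=1}^n\epsilon_i\psi_i .$$

We split $g'=g_1'+g_2'$ and $K'=K_1'+K_2'$ accordingly.

*The first part.* Write $q(y)=\frac12\|y-\bar y\|_N^2$, where $\|w\|_N^2:=w^TNw$. Lemma 3.2 gives $N\preceq I$ and $\|\bar y\|_N^2\le8m$, hence $\|h-\bar y\|_N\le4\sqrt m$. We have

$$g_1'=\eta\big(\tilde g-N(h-\bar y)\big),\qquad K_1'=\eta(\tilde K-N).$$

By Lemma 3.3, $\|\tilde g\|\le C\delta\le C/\sqrt\Lambda$. Therefore $\|g_1'\|^2+\|K_1'\|_F^2\le C\eta^2m$.

Moreover, $\|h\|\le C\sqrt{\Lambda Q}$ by (9) and Lemma 3.3 (a), so $|h^T\tilde g|\le C\sqrt Q$. The contribution of $q$ to $Q_0$ is $\mathbb E\|v\|_N^2\ge\|h\|_N^2$, so $|h^TN(h-\bar y)|\le4\sqrt{mQ}$. Since also $\|B\|_F\le\sqrt Q$, we obtain

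$$\big|h^Tg_1'+\langle B,K_1'\rangle\big|\le C\eta\sqrt{mQ}\le\tfrac14Q+C\eta^2m . \tag{12}$$

*The second part.* In our coordinates, $\sigma_i=\|a_i\|$ and $\sigma_i^+=\|(I+B)a_i\|$. Let $e_i:=a_i/\sigma_i$. By (6), the ratio $\kappa_i^+/\kappa_i$ lies between $1+\eta$ and $(\sigma_i/\sigma_i^+)^2$. Hence

$$|\epsilon_i|\le\eta+3\|Be_i\|\le4\theta^2 .$$

Let $s_i$ and $s_i^0$ be the arguments of the plus function in $\psi_i$ at the points $\xi+v$ and $\xi$, respectively. Thus $s_i-s_i^0=a_i^Tv$. Put $p_i:=\mathbb P(s_i>0)$ and $\tau_i:=\kappa_i\sigma_i^2p_i$. Then

$$\sum_i\tau_ie_ie_i^T\preceq\tilde K\preceq\tfrac54I, \tag{13}$$

and consequently

$$T:=\sum_i\tau_i\epsilon_i^2\le C\big(\eta^2m+\|B\|_F^2\big). \tag{14}$$

Suppose that $\epsilon_i\ne0$. Then the minimum defining $\kappa_i$ or the one defining $\kappa_i^+$ is attained by its second argument. In either case $\kappa_i\sigma_i^2\ge1/(2\theta)$. Since $\tau_i\le\frac54$ by (13), we get $p_i\le3\theta$. Therefore $s_i=\sigma_i^+(\zeta-z_i)$ with a standard normal scalar $\zeta$ and $z_i\ge z:=-\Phi^{-1}(3\theta)$.

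For $t\ge0$ we have $\mathbb P(\zeta>z_i+t)\le e^{-z_it}p_i$. Integration against $2t\,dt$ yields

$$\kappa_i\,\mathbb E\big([s_i]_+^2\big)\le\frac{2\kappa_i(\sigma_i^+)^2p_i}{z^2}\le\nu\tau_i\qquad\text{if }\epsilon_i\neq0, \tag{15}$$

where $\nu:=3/z^2$ tends to zero as $\theta\to0$. For these indices, the Cauchy–Schwarz inequality also gives $\kappa_i\sigma_i\mathbb E[s_i]_+\le\sqrt\nu\,\tau_i\le\tau_i$. Now

$$g_2'=\sum_i\epsilon_i\kappa_i\sigma_i\,\mathbb E[s_i]_+\,e_i,\qquad K_2'=\sum_i\epsilon_i\tau_ie_ie_i^T .$$

For any vector $w$ and any matrix $X$, it follows from (13) that

$$(w^Tg_2')^2\le T\sum_i\tau_i(e_i^Tw)^2\le\tfrac54T\|w\|^2,\qquad\langle X,K_2'\rangle^2\le T\sum_i\tau_i\|Xe_i\|^2\le\tfrac54T\|X\|_F^2 .$$

Together with (14) and the first part, this proves (a).

To prove (b), we use (3) to write

$$h^Tg_2'+\langle B,K_2'(I+B)\rangle=\sum_i\epsilon_i\kappa_i\,\mathbb E\big([s_i]_+(s_i-s_i^0)\big). \tag{16}$$

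For real numbers $s,s^0$ and $|\epsilon|\le\frac14$, we have

$$|\epsilon|\,[s]_+|s-s^0|\le\tfrac14\big([s]_+-[s^0]_+\big)(s-s^0)+\epsilon^2[s]_+^2 .$$

Indeed, the left-hand side vanishes if $s\le0$. If $s>0$ and $s^0\ge0$, this is the arithmetic-geometric mean inequality. If $s>0>s^0$, the first term on the right alone is an upper bound.

The sum $\sum_i\kappa_i\mathbb E\big(([s_i]_+-[s_i^0]_+)(s_i-s_i^0)\big)$ is the contribution of $\sum_i\psi_i$ to $Q_0$. By (15), the absolute value of (16) is therefore at most $\frac14Q_0+\nu T$. Furthermore, $|\langle B,K_2'B\rangle|\le5\theta^2\|B\|_F^2$ by (13). Using (14), we conclude that

$$\big|h^Tg_2'+\langle B,K_2'\rangle\big|\le\tfrac14Q_0+C(\nu+\theta^2)\|B\|_F^2+C\eta^2m\le\tfrac14Q+C\eta^2m .$$

Adding (12) gives (b). $\square$

We now combine the two effects.

**Lemma 3.5** *If iterate $k$ is centered, then so is iterate $k+1$.*

**Proof.** By Lemma 3.2, only (C2) has to be verified. Put

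$$\Delta g:=g^+-g=(\tilde g-g)+g',\qquad\Delta R:=(K^+-P^+)-R=(\tilde K-K)+K'+2B_0 .$$

Lemmas 3.3 (b) and 3.4 (a) give

$$\|\Delta g\|^2+\frac1\Lambda\|\Delta R\|_F^2\le C(Q+\eta^2m). \tag{17}$$

From Lemmas 3.3 (c) and 3.4 (b) and from (10), we get

$$h^T\Delta g+\langle B,\Delta R\rangle\ \ge\ Q_0-\tfrac54\|B\|_F^2-\tfrac12Q+2\langle B,B_0\rangle-C\eta^2m\ \ge\ \big(\tfrac14-C\theta^2\big)Q-C\eta^2m .$$

By (10) and (17), replacing $B$ with $B_0$ changes the left-hand side by at most $C\theta^2(Q+\eta^2m)$. Hence

$$h^T\Delta g+\langle B_0,\Delta R\rangle\ge\tfrac15Q-C\eta^2m . \tag{18}$$

Consider the new residual in the old metric,

$$\hat\delta^2:=\|g^+\|^2+\frac1{2\Lambda}\|K^+-P^+\|_F^2 .$$

We expand the squares and substitute $g=-h/\theta$ and $R=-2\Lambda B_0/\theta$. Since $\theta$ is small, (17) and (18) yield

$$
\begin{aligned}
\hat\delta^2&=\delta^2-\frac2\theta\big(h^T\Delta g+\langle B_0,\Delta R\rangle\big)+\|\Delta g\|^2+\frac1{2\Lambda}\|\Delta R\|_F^2\\
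&\le\delta^2-\frac Q{3\theta}+\frac{C\eta^2m}\theta .
\end{aligned}
$$

Because $(P^+)^{-1/2}=I+B$, the residual in the new metric satisfies

$$(\delta^+)^2\le(1+\|B\|)^4\hat\delta^2\le\delta^2+5\|B\|\delta^2-\frac Q{3\theta}+\frac{C\eta^2m}\theta .$$

In the term $\|B\|\delta^2$, we bound one factor $\delta$ by Lemma 3.3 (a) and the other by (C2):

$$\|B\|\,\delta^2\le\sqrt Q\cdot\frac{C\sqrt{\Lambda Q}}\theta\cdot\frac\theta{\sqrt\Lambda}=CQ .$$

Using Lemma 3.3 (a) once more and inserting the value of $\eta$, we arrive at

$$(\delta^+)^2\le\delta^2-\frac Q{4\theta}+\frac{C\eta^2m}\theta\le\Big(1-\frac\theta{C\Lambda}\Big)\delta^2+\frac{C\theta^5}{\Lambda^2}.$$

Since $\delta^2\le\theta^2/\Lambda$, the right-hand side is at most

$$\frac{\theta^2}\Lambda-\frac{\theta^3}{C\Lambda^2}+\frac{C\theta^5}{\Lambda^2}\le\frac{\theta^2}\Lambda .$$

This is (C2). $\square$

Our main convergence result follows.

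**Theorem 3.6** *Assume that (5) holds. Then the iterates of Algorithm 3.1 satisfy*

$$f(\lambda^k)-f(\lambda^*)\le4m\mu_k=\frac{4m\|A\|^2\rho^2}{\eta\,(1+\eta)^k}\qquad\text{for all }k\ge0,$$

*where $1/\eta=O(\sqrt m\log n)$. In particular, for $\varepsilon\in(0,1)$, the error is at most $\varepsilon\|A\|^2\rho^2$ after $O(\sqrt m\,\log n\,\log(n/\varepsilon))$ iterations.*

**Proof.** By Lemmas 3.2 and 3.5, all iterates are centered, so (8) holds for all $k$. The stated accuracy is reached once $k\ge2\eta^{-1}\log\big(4m/(\eta\varepsilon)\big)$. $\square$

The special form of $f$ was needed only to handle the weights $\omega_i$. If we omit them, we obtain a result for general smooth convex functions, at the price of a larger $\Lambda$.

**Theorem 3.7** *Let $F=\sum_iF_i$ be a finite sum of convex functions on $\mathbb R^m$ with Lipschitz gradients. Suppose that $\nabla^2F_i\preceq M_i$ almost everywhere, where $\operatorname{rank}M_i\le p$, $1\le p\le m$, and $\sum_iM_i\preceq MI$ for some $M>0$. Suppose also that $F$ has a minimizer within distance $\rho$ of $\lambda^0$. For $\varepsilon\in(0,1)$, put*

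$$\Lambda:=p+\log\frac{9m}\varepsilon,\qquad\eta:=\frac{\theta^3}{\Lambda\sqrt m},\qquad\mu_0:=\frac{M\rho^2}\eta,\qquad P_0:=\rho^{-2}I .$$

*Then iteration (7), with the exact averaged derivatives of $\varphi_k:=F/\mu_k+q$, reaches $F(\lambda^k)-\min F\le\varepsilon M\rho^2$ after*

$$O\Big(\sqrt m\,\Big(p+\log\frac{2m}\varepsilon\Big)\log\frac{2m}\varepsilon\Big)$$

*steps.*

**Proof.** Let $k^*$ be the first index with $4m\mu_k\le\varepsilon M\rho^2$. It obeys the stated bound. For $k\le k^*$ we have $\mu_k\ge\varepsilon M\rho^2/(8m)$, and $P_k\succeq\rho^{-2}I$ holds as before. Hence

$$\big(M/\mu_k+\rho^{-2}\big)I\preceq(9m/\varepsilon)P_k\preceq e^\Lambda P_k ,$$

so (C1) holds for $k\le k^*$.

The proof of Lemma 3.2, with $M$ in place of $\|A\|^2$, shows that iterate $0$ is centered. At a centered iterate, (8) for $F$ follows directly from Theorem 2.4. The proofs of Lemmas 3.3 and 3.5 apply unchanged. In Lemma 3.4 only the first part occurs, because $\varphi^+-\varphi=\eta(\varphi-q)$. Thus iterate $k^*$ is centered, and (8) gives the claim. $\square$

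The case $p=1$ covers sums of convex functions of linear forms, such as the Huber, logistic and squared hinge losses. The averages are then one-dimensional integrals. In particular, it covers $f$ itself with all weights $\omega_i$ equal to one.

We turn to finite termination. For a bounded feasible set, a formula for the smallest admissible $r$ is given in [5]. Since our method pays only for $\log r$, the following rough estimate is enough.

**Lemma 3.8** *Let $J$ be the support of $x^*$, and let $A_J$ consist of the corresponding columns. Then $x_J^*=A_J^\dagger b$, where $A_J^\dagger$ is the pseudoinverse.*

*Suppose, in addition, that the entries of $A,b,c$ are integers of absolute value at most $U$. Put $\Gamma:=(2nU)^{2m}$ and $r:=\Gamma^2$. Then $x_i^*\ge1/\Gamma$ for all $i\in J$, and $f$ has a minimizer $\lambda^*$ with $\|\lambda^*\|\le\Gamma^4$ and $[A^T\lambda^*-rc]_+=x^*$.*

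**Proof.** Let $\hat y$ be an optimal vertex of the dual program $\max\{b^Ty\mid A^Ty\le c\}$. Complementary slackness gives $A_J^T\hat y=c_J$. The vector $x^*$ minimizes $\frac12\|x\|^2$ subject to $Ax=b$, $c^Tx\le c^Tx^*$, $x\ge0$. Hence there are multipliers $(y,s)$ with

$$a_i^Ty-sc_i=x_i^*\ \ (i\in J),\qquad a_i^Ty-sc_i\le0\ \ (i\notin J),\qquad s\ge0. \tag{19}$$

Thus $x_J^*=A_J^T(y-s\hat y)$ lies in the range of $A_J^T$ and solves $A_Jx_J=b$. This means that $x^*_J=A_J^\dagger b$.

Now let the data be integral. If $J\ne\emptyset$, let $\tilde A$ be a maximal set of linearly independent rows of $A_J$, and let $\tilde b$ be the corresponding part of $b$. Then $x_J^*=\tilde A^T(\tilde A\tilde A^T)^{-1}\tilde b$. Its components are integer multiples of $1/\det(\tilde A\tilde A^T)$. Hadamard's inequality gives $\det(\tilde A\tilde A^T)\le(nU^2)^m\le\Gamma$, which proves the lower bound.

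By Cramer's rule, all primal and dual vertices have norm at most $\sqrt m\,m!\,U^m\le\Gamma$. Therefore $\|x^*\|\le\Gamma$ and $\|\hat y\|\le\Gamma$. The system (19) has $m+1$ unknowns and an integer coefficient matrix. Applying Cramer's rule to the equations of a minimal face of its solution set, we find a solution whose components have absolute value at most $((m+1)U)^{m+1}\|x^*\|\le\Gamma^2$.

For this solution we have $s\le r$. Put $\lambda^*:=y+(r-s)\hat y$. Then

$$A^T\lambda^*-rc=(A^Ty-sc)+(r-s)(A^T\hat y-c).$$

This vector equals $x^*$ on $J$ and is nonpositive outside $J$. Hence its positive part is $x^*$, and $\nabla f(\lambda^*)=0$. Finally, $\|\lambda^*\|\le\sqrt m\,\Gamma^2+\Gamma^3\le\Gamma^4$. $\square$

For an iterate of Algorithm 3.1, define

$$J_k:=\big\{i\ \big|\ a_i^T\lambda^k-rc_i>\sqrt{8m\mu_k}\big\}.$$

Let $\hat x^k$ be equal to $A_{J_k}^\dagger b$ on $J_k$ and zero elsewhere.

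**Theorem 3.9** *(a) Let $r\ge\bar r$, and assume that (5) holds. Then $\hat x^k=x^*$ whenever $\sqrt{32m\mu_k}$ is smaller than every positive component of $x^*$.*

*(b) Let the entries of $A,b,c$ be integers of absolute value at most $U$. Put $L:=m\log(2nU)$ and $\Gamma:=e^{2L}$, and run Algorithm 3.1 with $r:=\Gamma^2$, $\rho:=\Gamma^4$ and $\lambda^0:=0$. Stop at the first index $k$ with $32m\mu_k<\Gamma^{-2}$. Then*

$$\hat x^k=x^*\qquad\text{and}\qquad k=O(\sqrt m\,L\log n).$$

**Proof.** In both cases, (5) holds and $f$ has a minimizer $\lambda^*$ with $[A^T\lambda^*-rc]_+=x^*$, by Theorem 2.1 and Lemma 3.8, respectively. Lemma 2.2 and Theorem 3.6 give

$$\big\|[A^T\lambda^k-rc]_+-x^*\big\|\le\sqrt{8m\mu_k}.$$

Hence $x_i^*=0$ implies $i\notin J_k$, while $x_i^*>2\sqrt{8m\mu_k}$ implies $i\in J_k$. Under the condition in (a), the set $J_k$ is therefore the support of $x^*$, and $\hat x^k=x^*$ by Lemma 3.8.

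In case (b), the stopping rule implies this condition, again by Lemma 3.8. Since $\|A\|^2\le mnU^2\le\Gamma$, we have $\log(32m\mu_0\Gamma^2)=O(L)$. The rule is thus met after $O(L/\eta)$ iterations. $\square$

Unlike the termination theorem of [7], this result allows $x^*$ to have fewer than $m$ positive components. It also allows $f$ to have unbounded level sets.

## 4 Concluding Remarks

We have shown that the $m$-dimensional reformulation (2) admits a Newton-type method with $O(\sqrt m\log n)$ iterations per digit of accuracy. The constants of the analysis involve $n$ only through (C1), where Gaussian tails reduce it to $\log n$. The parameter $r$ enters only logarithmically, so for integer data it can be fixed in advance.

The results have some limitations. They concern the averaged method and say nothing about the complexity of the original algorithm of [7]. They count iterations in exact real arithmetic, and we have not analyzed rounding errors. Each iteration computes all $n$ numbers $a_i^TH_k^{-1}a_i$ exactly, so we claim no improvement over the best total running times for linear programming, which rely on approximating and updating such quantities. Finally, the value of $\theta$ required by the proofs is very small. A practical version would need adaptive choices of $\theta$ and $\eta$, which could be based on the computable residual $\delta$.
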